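\documentclass[10pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,natbib,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\mS}{\mathbf{S}}
\newcommand{\mP}{\mathbf{P}}
\newcommand{\mH}{\mathbf{H}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\mPi}{\mathbf{\Pi}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\Range}{Range}

\title{\bf A Short Analysis of the Stochastic Subspace Cubic Newton Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hanzely, Doikov, Richt\'arik and Nesterov (2020) showed that the global rate of Stochastic Subspace Cubic Newton (SSCN) interpolates between the rates of coordinate descent and cubic Newton, and that its local rate is that of sketch-and-project. We give short, self-contained proofs of these results under the same assumptions and with no loss in the constants. We use one property of the method: up to a cubic error, its step is as good as any trial step in the sampled subspace. One trial step and Jensen's inequality give the global rates. A second trial step gives the local rate, without optimality conditions or self-concordance, on an explicit neighborhood that does not depend on the sampling distribution.
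\end{abstract}

\section{Introduction}

This note concerns the composite problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^d}\ \{F(x):=f(x)+\psi(x)\},
\end{equation}
in which both terms are convex, $f$ has a Lipschitz Hessian, and $\psi$ may be nonsmooth.

\subsection{Subspace descent methods}

A randomized subspace method draws a matrix $\mS$, with $d$ rows and full column rank, from a fixed distribution $\cD$. It then moves from $x$ to a point of $x+\Range(\mS)$. The SSCN method of \citet{hdrn} selects this point by minimizing a cubically regularized Taylor model.

That paper, called HDRN below, has three theorems. The main global result is Theorem~5.8, the interpolating rate for convex problems. Theorem~5.10 is its strongly convex counterpart, and Theorem~6.2 is the local rate.\footnote{We use the numbering of the arXiv version.} We reprove all three and assume none of the lemmas of HDRN.

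\subsection{Contributions}

\begin{itemize}
\item[(a)] {\bf Global rate from Jensen's inequality.} HDRN average the cubic model term by term. They need a matrix bias--variance decomposition for the projected Hessian. The linear and quadratic terms then carry different weights, and a further argument recombines them into a value of $f$. We remove the model \emph{before} averaging, so neither step arises. The interpolation factor is simply the variance of a randomly projected vector (Section~\ref{sec:global}). The strongly convex rate follows as a one-step contraction, with no restarts.

\item[(b)] {\bf Local rate from one trial step.} The local proof in HDRN passes through five lemmas. It uses the optimality conditions of the cubic subproblem, a bound on the step length, three neighborhood conditions, self-concordance theory and a scalar inequality checked by computer. We replace these with one lemma, proved from Taylor's formula and an orthogonal projection (Section~\ref{sec:local}).

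\item[(c)] {\bf One neighborhood for all samplings.} The shorter proof shows that the local rate $1-(1-\varepsilon)\zeta$ holds once $F(x^0)-F^*\le\varepsilon^2\mu^3/(18M^2)$, whatever $\cD$ is.
\end{itemize}

Section~\ref{sec:related} identifies the ingredients taken from earlier work. Complete proofs are in the Appendix.

\section{Preliminaries}\label{sec:prelim}

The following assumption is in force throughout. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices.

\begin{assumption}\label{as:basic}
The function $f:\R^d\to\R$ is convex and twice differentiable, and $\|\nabla^2f(x)-\nabla^2f(y)\|\le M\|x-y\|$ for all $x,y$. The function $\psi:\R^d\to\R\cup\{+\infty\}$ is proper, closed and convex. Problem~\eqref{eq:problem} has a solution $x^*$.
\end{assumption}

Write $F^*:=F(x^*)$, $\Delta(x):=F(x)-F^*$ and
\[
Q_x(v):=f(x)+\la\nabla f(x),v\ra+\tfrac12\la\nabla^2f(x)v,v\ra .
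\]
Let $M_\mS$ be the least nonnegative constant such that
\[
|\la(\nabla^2f(x+v)-\nabla^2f(x))v,v\ra|\le M_\mS\|v\|^3
\qquad\text{for all }x\in\R^d,\ v\in\Range(\mS).
\]
Clearly $M_\mS\le M$. HDRN define $M_\mS$ as the supremum of $|\nabla^3f(x)[v]^3|/\|v\|^3$ over the same $x$ and $v\ne0$. This is the same number whenever the third derivative exists.

\begin{lemma}[Taylor bound]\label{lem:taylor}
For $x\in\R^d$ and $v\in\Range(\mS)$, we have $|f(x+v)-Q_x(v)|\le\frac{M_\mS}{6}\|v\|^3$.
\end{lemma}

\section{Algorithm}\label{sec:alg}

Algorithm~\ref{alg:sscn} is SSCN, written in terms of the step $v=\mS h$ rather than its coordinates $h$.\footnote{Under the hypotheses of each theorem below, $F$ has bounded sublevel sets. The model is closed and majorizes $F(x^k+\cdot)$ on $\Range(\mS)$, so it has a minimizer. Ties may be broken by any measurable rule.}

\begin{algorithm}[h]
\caption{SSCN \citep{hdrn}}\label{alg:sscn}
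\begin{algorithmic}[1]
\STATE {\bf Input:} $x^0\in\dom\psi$ and a distribution $\cD$
\FOR{$k=0,1,\dots$}
\STATE Draw $\mS\sim\cD$ independently of the past
\STATE Let $v^k$ minimize $Q_{x^k}(v)+\frac{M_\mS}{6}\|v\|^3+\psi(x^k+v)$ over $v\in\Range(\mS)$
\STATE $x^{k+1}=x^k+v^k$
\ENDFOR
\end{algorithmic}
\end{algorithm}

We write $x^+$ for the result of one iteration from a fixed point $x\in\dom\psi$. The next lemma is all that we need to know about it.

\begin{lemma}[Comparison]\label{lem:compare}
For every $\mS$ and every trial step $v\in\Range(\mS)$,
\begin{equation}\label{eq:compare}
F(x^+)\le F(x+v)+\frac M3\|v\|^3 .
\end{equation}
In particular, the method is monotone: $F(x^+)\le F(x)$.
\end{lemma}

\begin{remark}
Our theorems therefore hold for every update that satisfies~\eqref{eq:compare}. Examples are exact minimization over the subspace, and SSCN with any regularization parameter in $[M_\mS,M]$.
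\end{remark}

\section{Related Literature}\label{sec:related}

\begin{itemize}
\item \emph{The original analysis} in HDRN is the closest work, and the only proof of these theorems that we know. Our global proof keeps their projected trial step, their bound on its third moment and their treatment of $\psi$. The final summation is a condensed form of their argument with cubically growing weights.

\item \emph{Cubic regularization} is due to \citet{griewank} and \citet{np}. For $\mS=\mI$ and $\psi=0$, inequality~\eqref{eq:compare} comes from the latter paper, as does its use along the segment $[x,x^*]$. Its proof on a subspace is the same.

\item \emph{Coordinate descent} analyses commonly bound the expected objective at a randomly masked step; see the expected separable overapproximation of \citet{rt16}. Moving a fixed fraction of the way to $x^*$ is a standard route to linear rates \citep{rt14}. The bound on the Jensen gap of a smooth function by a variance is folklore.

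\item \emph{Sketch-and-project} \citep{gr} supplies the weighted projection and the rate $\zeta$ of Section~\ref{sec:local}. \citet{rsn} use such projections for a damped subspace Newton method. Our lower bound on the gradient is the classical inequality of \citet{polyak} in a weighted norm.

\item \emph{Later subspace methods} are analyzed in other settings. \citet{sgn} assumes that a Hessian-weighted projection is unbiased, \citet{krylov} use Krylov subspaces, and \citet{zld} treat nonconvex objectives. \citet{jpx} give a general theory of randomized subspace correction under a stable decomposition assumption.
\end{itemize}

The tools used here are thus classical. Our contribution is the shorter route: averaging $F$ in place of the model, and the rescaled trial step of the local proof.

\section{Global Complexity Bounds}\label{sec:global}

\subsection{Setup}

Let $\mP:=\mS(\mS^\top\mS)^{-1}\mS^\top$ be the orthogonal projection onto $\Range(\mS)$. The next three assumptions are those of HDRN.

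\begin{assumption}[Uniformity]\label{as:uniform}
For some $\tau>0$ we have $\E{\mP}=p\mI$, where $p:=\tau/d$.
\end{assumption}

Since $\mP\preceq\mI$, necessarily $p\le1$.

\begin{assumption}[Smoothness]\label{as:smooth}
$\nabla^2f(x)\preceq L\mI$ for all $x\in\R^d$.
\end{assumption}

\begin{assumption}[Separability]\label{as:sep}
There is a map $\psi':\dom\psi\to\R^d$ with $\psi(x)=\la\psi'(x),e\ra$, where $e$ is the vector of ones. For all $x,y\in\dom\psi$ and every possible $\mS$, the point $z=(\mI-\mP)x+\mP y$ lies in $\dom\psi$ and $\psi'(z)=(\mI-\mP)\psi'(x)+\mP\psi'(y)$.
\end{assumption}

\subsection{Theory}

The trial point $x+\mP(y-x)$ has mean $(1-p)x+py$ and variance $p(1-p)\|y-x\|^2$. Convexity controls $f$ at the mean, and smoothness adds at most $L/2$ times the variance. Taking $y$ on the segment $[x,x^*]$ gives the following estimate.

\begin{lemma}\label{lem:key}
Let Assumptions~\ref{as:basic} and~\ref{as:uniform}--\ref{as:sep} hold. Let $x\in\dom\psi$ and $r:=\|x-x^*\|$. For every $\theta\in[0,p]$,
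\begin{equation}\label{eq:key}
\E{\Delta(x^+)}\le(1-\theta)\Delta(x)+\frac{(1-p)Lr^2}{2p}\,\theta^2+\frac{Mr^3}{3p^2}\,\theta^3 .
\end{equation}
\end{lemma}

Define $R:=\sup\{\|x-x^*\|:F(x)\le F(x^0)\}$. Letting $\theta$ vary with the iteration yields the main theorem.

\begin{theorem}[HDRN, Theorem 5.8]\label{thm:convex}
Let Assumptions~\ref{as:basic} and~\ref{as:uniform}--\ref{as:sep} hold, and let $R<\infty$. For all $k\ge1$,
\begin{equation}\label{eq:convex}
\E{F(x^k)}-F^*\le\frac{d-\tau}{\tau}\cdot\frac{4.5LR^2}{k}
+\Bigl(\frac d\tau\Bigr)^2\cdot\frac{9MR^3}{k^2}
+\frac{F(x^0)-F^*}{1+\frac14\left(\frac\tau dk\right)^3}.
\end{equation}
\end{theorem}

Under strong convexity a constant $\theta$ is enough.

\begin{assumption}[Strong convexity]\label{as:sc}
For some $\mu>0$ we have $\nabla^2f(x)\succeq\mu\mI$ for all $x\in\R^d$.
\end{assumption}

Then $F$ is $\mu$-strongly convex with minimizer $x^*$, so $R<\infty$ and
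\begin{equation}\label{eq:growth}
\|x-x^*\|^2\le2\Delta(x)/\mu\qquad\text{for all }x.
\end{equation}

\begin{theorem}[HDRN, Theorem 5.10]\label{thm:strong}
Let Assumptions~\ref{as:basic}, \ref{as:uniform}--\ref{as:sep} and~\ref{as:sc} hold, and put
\[
\kappa:=\max\Bigl\{\frac{d-\tau}{\tau}\frac L\mu,\ \frac d\tau\sqrt{\frac{MR}{\mu}},\ \frac d\tau\Bigr\}.
\]
Then $\E{\Delta(x^k)}\le(1-\frac1{6\kappa})^k\Delta(x^0)$ for all $k\ge0$. If Assumption~\ref{as:smooth} holds only on the sublevel set $\{F\le F(x^0)\}$, the same bound holds with $24$ in place of $6$. In both cases $\cO(\kappa\log(\Delta(x^0)/\varepsilon))$ iterations give $\E{\Delta(x^k)}\le\varepsilon$.
\end{theorem}

The second case covers the choice $L=\lambda_{\max}(\nabla^2f(x^*))+MR$ allowed in HDRN.

\section{Local Convergence}\label{sec:local}

Now let $\psi=0$ and let $f$ be strongly convex. The distribution $\cD$ is arbitrary, and Assumption~\ref{as:smooth} is not needed. Put $\mH:=\nabla^2f(x^*)$ and
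\[
\zeta:=\lambda_{\min}\Bigl(\mH^{1/2}\,\E{\mS(\mS^\top\mH\mS)^{-1}\mS^\top}\mH^{1/2}\Bigr).
\]
The matrix $\mPi:=\mS(\mS^\top\mH\mS)^{-1}\mS^\top\mH$ is the orthogonal projection onto $\Range(\mS)$ for the inner product $\la u,v\ra_\mH:=\la\mH u,v\ra$. By the definition of $\zeta$,
\begin{equation}\label{eq:zeta}
\E{\|\mPi u\|_\mH^2}=\E{\la\mPi u,u\ra_\mH}\ge\zeta\|u\|_\mH^2\qquad\text{for all }u\in\R^d,
\end{equation}
and $0\le\zeta\le1$.

Our trial step is the projection of $-\mH^{-1}\nabla f(x)$, shortened beforehand to an $\mH$-length just below $\sqrt{2\Delta(x)}$. This length is small enough to control the cubic error and large enough to give nearly the full decrease.

\begin{lemma}\label{lem:local}
Let Assumptions~\ref{as:basic} and~\ref{as:sc} hold with $\psi=0$. Let $x\in\R^d$ and $\eta:=M\sqrt{2\Delta(x)/\mu^3}$. Then
\[
\E{\Delta(x^+)}\le\bigl(1-(1-3\eta)\zeta\bigr)\Delta(x).
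\]
\end{lemma}

\begin{theorem}[HDRN, Theorem 6.2, with a new $\delta$]\label{thm:local}
Let Assumptions~\ref{as:basic} and~\ref{as:sc} hold with $\psi=0$. If $\varepsilon>0$ and $F(x^0)-F^*\le\delta:=\varepsilon^2\mu^3/(18M^2)$, then for all $k\ge0$,
\[
\E{F(x^k)}-F^*\le\bigl(1-(1-\varepsilon)\zeta\bigr)^k\bigl(F(x^0)-F^*\bigr).
\]
If $M=0$, the bound holds with $\varepsilon=0$ for every $x^0$.
\end{theorem}

\begin{remark}
For $\zeta>0$, the choice $\varepsilon=\frac12$ shows that $\cO(\zeta^{-1}\log(1/\rho))$ local iterations give relative accuracy $\rho$. For $\mS=\mI$ we have $\zeta=1$, and Lemma~\ref{lem:local} becomes the superlinear estimate $\Delta(x^+)\le3\sqrt2\,M\mu^{-3/2}\Delta(x)^{3/2}$.
\end{remark}

\section{Future Work}

\paragraph{Composite local rates.} Inequality~\eqref{eq:compare} allows any $\psi$, but our local trial step ignores it. A trial step adapted to $\psi$ might extend Theorem~\ref{thm:local} to composite problems.

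\paragraph{Inexact steps.} An error in the value of the subproblem enters~\eqref{eq:compare} additively. It would be useful to find a cheap stopping rule for the inner solver that preserves all three rates.

\appendix
\part*{Appendix}

\section{Proofs for Sections~\ref{sec:prelim} and~\ref{sec:alg}}

\subsection{Proof of Lemma~\ref{lem:taylor}}

Taylor's formula reads
\[
f(x+v)-Q_x(v)=\int_0^1(1-t)\la(\nabla^2f(x+tv)-\nabla^2f(x))v,v\ra\,dt .
\]
By the definition of $M_\mS$, applied to $tv$, the integrand is at most $t(1-t)M_\mS\|v\|^3$ in absolute value. Finally, $\int_0^1t(1-t)\,dt=\frac16$. \qed

\subsection{Proof of Lemma~\ref{lem:compare}}

Let $m(v):=Q_x(v)+\frac{M_\mS}6\|v\|^3+\psi(x+v)$. By Lemma~\ref{lem:taylor} and $M_\mS\le M$,
\[
F(x+v)\le m(v)\le F(x+v)+\tfrac M3\|v\|^3\qquad\text{for all }v\in\Range(\mS).
\]
The step $x^+-x$ minimizes $m$ on this subspace, so $F(x^+)\le m(x^+-x)\le m(v)$, and~\eqref{eq:compare} follows. Monotonicity is the case $v=0$. \qed

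\section{Proofs for Section~\ref{sec:global}}

\subsection{Proof of Lemma~\ref{lem:key}}

Put $u:=\frac\theta p(x^*-x)$, $y:=x+u\in\dom\psi$ and $z:=x+\mP u$. Since $\|\mP u\|^2=\la\mP u,u\ra$ has mean $p\|u\|^2$ and $\|\mP u\|\le\|u\|$,
\[
\E z=(1-p)x+py,\qquad\E{\|z-\E z\|^2}=p(1-p)\|u\|^2,\qquad\E{\|\mP u\|^3}\le p\|u\|^3 .
\]
Apply Jensen's inequality to the convex function $\frac L2\|\cdot\|^2-f$, and then use convexity of $f$:
\begin{equation}\label{eq:jensen}
\E{f(z)}\le f(\E z)+\tfrac L2\,\E{\|z-\E z\|^2}\le(1-p)f(x)+pf(y)+\tfrac L2\,p(1-p)\|u\|^2 .
\end{equation}
By Assumptions~\ref{as:uniform} and~\ref{as:sep}, $\E{\psi(z)}=\la(1-p)\psi'(x)+p\psi'(y),e\ra=(1-p)\psi(x)+p\psi(y)$. Hence~\eqref{eq:compare} with $v=\mP u$ gives
\begin{equation}\label{eq:onestep}
\E{F(x^+)}\le(1-p)F(x)+pF(y)+\tfrac L2\,p(1-p)\|u\|^2+\tfrac M3\,p\|u\|^3 .
\end{equation}
Now substitute $\|u\|=\theta r/p$ and the convexity bound $F(y)\le F(x)-\frac\theta p\Delta(x)$. \qed

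\subsection{Proof of Theorem~\ref{thm:convex}}

Let $\Delta_k:=\E{\Delta(x^k)}$, $a:=\frac{(1-p)LR^2}{2p}$ and $b:=\frac{MR^3}{3p^2}$. By monotonicity all iterates lie within distance $R$ of $x^*$, so~\eqref{eq:key} gives, for $k\ge1$,
\[
\Delta_k\le(1-\theta)\Delta_{k-1}+a\theta^2+b\theta^3\qquad\text{for all }\theta\in[0,p].
\]
Put $A_k:=k^3+4/p^3$ and $\theta:=1-A_{k-1}/A_k$, so that $0\le A_k\theta=k^3-(k-1)^3\le3k^2$. We have $A_k\ge k^3$, and the AM--GM inequality gives $A_k=\frac{k^3}2+\frac{k^3}2+\frac4{p^3}\ge\frac{3k^2}p$. Thus $\theta\le\min\{3/k,\,p\}$, and
\[
A_k\Delta_k-A_{k-1}\Delta_{k-1}\le A_k\theta\,(a\theta+b\theta^2)\le9ak+27b .
\]
Summing gives $A_k\Delta_k\le9ak^2+27bk+A_0\Delta_0$. Dividing by $A_k\ge k^3$, we obtain
\[
\Delta_k\le\frac{9a}k+\frac{27b}{k^2}+\frac{\Delta_0}{1+(pk)^3/4},
\]
which is~\eqref{eq:convex}. \qed

\subsection{Proof of Theorem~\ref{thm:strong}}

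Let $x$ be an iterate. Apply~\eqref{eq:key} with $\theta:=\frac1{2\kappa}\le p$, and use $r\le R$ and $r^2\le2\Delta(x)/\mu$:
\[
\E{\Delta(x^+)}\le\bigl(1-\theta+\kappa\theta^2+\tfrac23\kappa^2\theta^3\bigr)\Delta(x)=\Bigl(1-\frac1{6\kappa}\Bigr)\Delta(x).
\]
Taking total expectations and iterating proves the first claim.

Suppose now that $L$ bounds the Hessian only on the sublevel set, which contains $x$. In the proof of Lemma~\ref{lem:key}, the point $z$ stays in the ball of radius $\|u\|$ about $x$, where $\nabla^2f\preceq(L+M\|u\|)\mI$. So~\eqref{eq:jensen} holds with $L+M\|u\|$ in place of $L$, and therefore~\eqref{eq:onestep} holds with $\frac{5M}6$ in place of $\frac M3$. In the display above, $\frac23$ becomes $\frac53$, and the factor becomes $1-\frac1{24\kappa}$. \qed

\section{Proofs for Section~\ref{sec:local}}

\subsection{Proof of Lemma~\ref{lem:local}}

Write $\Delta:=\Delta(x)$. If $\Delta=0$ or $\eta\ge\frac13$, the claim follows from monotonicity, so assume otherwise. For $w$ on the segment $[x,x^*]$, inequality~\eqref{eq:growth} gives $\|\nabla^2f(w)-\mH\|\le M\|x-x^*\|\le\eta\mu$. Since $\mH\succeq\mu\mI$,
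\begin{equation}\label{eq:sandwich}
(1-\eta)\mH\preceq\nabla^2f(w)\preceq(1+\eta)\mH .
\end{equation}
Let $g:=\mH^{-1}\nabla f(x)$. Taylor's formula, the lower bound in~\eqref{eq:sandwich} and completing the square give
\[
-\Delta\ge\la g,x^*-x\ra_\mH+\frac{1-\eta}2\|x^*-x\|_\mH^2\ge-\frac{\|g\|_\mH^2}{2(1-\eta)} .
\]
Hence there is $t\in(0,1]$ such that the nonrandom vector $u:=-tg$ has $\|u\|_\mH^2=2(1-\eta)\Delta$.

Take the trial step $v:=\mPi u$. As $\mPi$ is an $\mH$-orthogonal projection, $\la u,v\ra_\mH=\|v\|_\mH^2$ and $\|v\|_\mH\le\|u\|_\mH\le\sqrt{2\Delta}$. Therefore
\[
\la\nabla f(x),v\ra=-\tfrac1t\|v\|_\mH^2\le-\|v\|_\mH^2,\qquad
M\|v\|^3\le M\mu^{-3/2}\|v\|_\mH^3\le\eta\|v\|_\mH^2 .
\]
By~\eqref{eq:compare}, Lemma~\ref{lem:taylor} and the upper bound in~\eqref{eq:sandwich} at $w=x$,
\[
f(x^+)\le Q_x(v)+\frac M2\|v\|^3\le f(x)+\Bigl(-1+\frac{1+\eta}2+\frac\eta2\Bigr)\|v\|_\mH^2=f(x)-\frac{1-2\eta}2\|v\|_\mH^2 .
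\]
By~\eqref{eq:zeta}, $\E{\|v\|_\mH^2}\ge2(1-\eta)\zeta\Delta$. The expected decrease is thus at least $(1-2\eta)(1-\eta)\zeta\Delta\ge(1-3\eta)\zeta\Delta$. \qed

\subsection{Proof of Theorem~\ref{thm:local}}

By monotonicity, every iterate satisfies $\Delta(x^k)\le\delta$, and hence $3\eta\le\varepsilon$. If $M=0$, then $\eta=0$ at every point. In either case Lemma~\ref{lem:local} gives
\[
\E{\Delta(x^{k+1})\mid x^k}\le\bigl(1-(1-\varepsilon)\zeta\bigr)\Delta(x^k).
\]
The factor is nonnegative because $0\le\zeta\le1$. Take total expectations and iterate. \qed

\end{document}
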